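# An Efficient Approximation Scheme for Single-Batch Recruitment, and Why It Cannot Be Fully Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee sends one batch of offers, collects the values of the candidates who accept, and pays for exceeding a target number of hires. For a linear penalty, Kehne, Procaccia and Wang gave a constant-factor approximation. The exponent of its running time depends on the smallest acceptance probability and on the size of the penalty relative to the values. We give a deterministic $(1-\epsilon)$-approximation for every instance, in time $2^{O(\log^2(1/\epsilon))}$ times a fixed polynomial in the input length. It also covers the one-sided quadratic penalty, which they left open. Quasi-polynomial dependence on $1/\epsilon$ is necessary: under the Exponential Time Hypothesis, the exponent $2$ of the logarithm cannot be replaced by any constant below $5/4$.

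## 1 Introduction

A committee with ten positions usually makes more than ten offers, since some candidates will decline. Each extra offer adds expected value, and it also adds to the risk of a class too large to support. Kehne, Procaccia and Wang [8] model this decision by giving each candidate a value $x_i$ and an acceptance probability $p_i$. Their problem is the following.

> *Choose whom to make offers to, so that the expected value of those who accept, less $\lambda$ times the expected loss from missing the target $M$, is as large as possible.*

Their main theorem [8, Theorem 4] concerns the loss $L_1^+$, which charges one unit for each hire beyond $M$. It gives a constant-factor approximation for $n$ candidates in time
$$n^{O\left(p_{\min}^{-2}\max\{1,\ \log(1/p_{\min}),\ \log(\lambda/x_{\max})\}\right)}.$$
Two difficulties lie behind this bound. The reward and the penalty may nearly cancel, so approximating each does not approximate their difference. Also, when $\lambda$ is large the penalty is governed by very rare events, about which a small additive error in probability says nothing.

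**Our results.** We replace the constant factor by $1-\epsilon$, and the exponent of $n$ by an absolute constant (Theorem 1). The quantities $p_{\min}$ and $\lambda/x_{\max}$ now matter only through the length of the input. The algorithm handles a class of convex one-sided losses that includes the quadratic loss $L_2^+$. It also gives an additive approximation scheme for the two-sided loss $L_1$ (Corollary 1). Neither loss has a guarantee in [8].

We then show that exact optimization under $L_1^+$ is NP-hard (Proposition 3). Under the Exponential Time Hypothesis (ETH), approximation needs time quasi-polynomial in $1/\epsilon$, so there is no FPTAS (Theorem 2).

**Related work.** Purohit et al. [12] study sequential offers under a hard budget, and Cominetti et al. [1] study simultaneous offers in which excess demand is rationed. Epstein and Ma [5] consider exactly the $L_1^+$ problem. Their value-ordered policies have a ratio that depends on the target and on a lower bound for $x_i/\lambda$. They show that such policies can be arbitrarily bad without that bound, and they note that no hardness result was known. We know of no earlier polynomial-time constant-factor guarantee for all instances.

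The closest technique is that of De [3], who treats chance-constrained knapsack with Bernoulli sizes, relaxing the overflow probability by an *additive* $\epsilon$. We borrow his plan of matching moments by dynamic programming, with separate regimes for small and large variance. That plan rests on Daskalakis and Papadimitriou [2], and our Fourier proof of moment matching follows the approach of Diakonikolas et al. [4]. We also use geometric trimming of lists, as in [10], and exponential tilting, a classical device that Peres et al. [11] use to compute Poisson binomial tails. We combine these tools with an optimality inequality to obtain *relative* error for a mixed-sign objective.

Subset problems with prescribed moments are known to be hard [6]. Our problem has no constraints, so the main work in the lower bound is to make the objective enforce such conditions.

## 2 Problem Formulation

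An instance $\mathcal I=(x,p,M,\lambda)$ has rational data, with $M\in\mathbb N_+$ and $\lambda>0$. Its bit length is $|\mathcal I|$. We refer to candidates as items, discard those with $p_i=0$, and assume $n\ge2$. Let $Z_i\sim\mathrm{Ber}(p_i)$ be independent. Put $N_S=\sum_{i\in S}Z_i$ and $P_S(k)=\mathbb P(N_S=k)$. For a loss $\rho$, define
$$R(S)=\sum_{i\in S}p_ix_i,\qquad V(S)=\mathbb E\rho(N_S),\qquad U(S)=R(S)-\lambda V(S).$$
Let $S^*$ maximize $U$. For a given $S$, convolution computes $U(S)$ exactly in polynomial time [8, Lemma 5].

Write $\rho'(k)=\rho(k)-\rho(k-1)$, with $\rho'(0)=0$. For an integer $\gamma\ge0$, call $\rho$ **$\gamma$-tame** if it vanishes on $\{0,\dots,M\}$, $\rho'$ is nondecreasing, and
$$\rho'(k+t)\le(1+t)^\gamma\rho'(k)\qquad\text{for all }k>M,\ t\ge0.$$
The loss $L_1^+(k)=(k-M)_+$ is $0$-tame, and $L_2^+(k)=(k-M)_+^2$ is $2$-tame. For other losses, the rational numbers $\rho(0),\dots,\rho(n)$ are part of the input.

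## 3 Theoretical Results

### 3.1 Warm-Up: How Much Error Is Affordable

The optimum can be much smaller than its own penalty. It is never small compared with its *marginal* penalty.

**Proposition 1.** *For every tame loss, $U(S^*)\ge\lambda M\,\mathbb E\rho'(N_{S^*})$.*

The proof is in Appendix A.1. This removes the problem of cancellation: it is enough to preserve the reward and to control the penalty to within $\epsilon\,\mathbb E\rho'(N_{S^*})$.

### 3.2 An Approximation Scheme for One-Sided Losses

This tolerance can be exponentially small, so we reweight the outcomes to make overshooting likely. For a *tilt* $r\ge1$, let
$$g_i=1-p_i+p_ir,\qquad q_i=p_ir/g_i,\qquad g(S)=\prod_{i\in S}g_i.$$
Let $Q_S$ be the law of a sum of independent $\mathrm{Ber}(q_i)$ variables, $i\in S$. Then
$$P_S(k)=g(S)\,r^{-k}\,Q_S(k).\tag{1}$$

An item has *class* $0$ if $q_i\le1/2$, and class $1$ otherwise. Let $h(S)$ count the items of class $1$ in $S$. Put $y_i=\min(q_i,1-q_i)$ and $y(S)=\sum_{i\in S}y_i$. Let $\sigma_l^c(S)$ be the sum of $y_i^l$ over the items of class $c$ in $S$.

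Given $d\in\mathbb N_+$ and $\theta\in(0,1)$, and with $L=\lceil\log_2n\rceil$, the *signature* of a nonempty set $S$ consists of
$$|S|,\quad h(S),\quad\left\lfloor\log_{1+\theta/(2n)}g(S)\right\rfloor,\quad\left\lfloor\log_{1+\theta/(2L)}\Big(\sigma_l^c(S)+\tfrac{|S|}n\Big)\right\rfloor\quad(c\in\{0,1\},\ 1\le l\le d).$$
The empty set has a signature of its own.

---
**Algorithm 1** TILTANDMATCH

1. Set $b=\gamma+5$. Decrease $\epsilon$, if necessary, to a small constant $\epsilon_0(\gamma)$.
2. Place the items at the leaves of a binary tree of height $L$.
3. For each $r=(1+1/n)^j\le n/p_{\min}$, $j=0,1,\dots$, and each of the two settings
$$\text{(I) }\ d=\lceil35b\log_2(1/\epsilon)\rceil,\ \theta=4^{-d};\qquad\text{(II) }\ d=3b+6,\ \theta=n^{-b-2},$$
build lists from the leaves upward. Leaf $i$ has the list $\{\emptyset,\{i\}\}$. An internal node forms all unions of one set from each child's list, and keeps one union of largest reward per signature.
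4. Let $\mathcal F$ be the union of all root lists. Return a set in $\mathcal F$ maximizing $U$.
---

**Proposition 2.** *For every $\gamma$-tame loss and every $A\subseteq[n]$, some $B\in\mathcal F$ satisfies*
$$R(B)\ge R(A)\qquad\text{and}\qquad|V(B)-V(A)|\le\epsilon\,\mathbb E\rho'(N_A).$$

Together with Proposition 1, this gives our main result.

**Theorem 1** (Approximation scheme). *Fix $\gamma$. For every instance with a $\gamma$-tame loss, in particular $L_1^+$ or $L_2^+$, and every $\epsilon\in(0,1/2)$, Algorithm 1 returns a set $S$ with*
$$U(S)\ge\Big(1-\frac\epsilon M\Big)U(S^*)$$
*in time $2^{O(\log^2(1/\epsilon))}\cdot|\mathcal I|^{O(1)}$. The implied constants depend only on $\gamma$.*

**Corollary 1.** *For the two-sided loss $L_1(k)=|k-M|$, a set with $U(S)\ge U(S^*)-\epsilon\lambda$ can be found within the same time bound.*

Proposition 2 is proved in Appendix A.2, and the theorem and corollary in Appendix A.3.

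### 3.3 Hardness for $L_1^+$ Loss

**Proposition 3.** *For $\rho=L_1^+$, finding $S^*$ is NP-hard.*

**Theorem 2** (No FPTAS). *Assume ETH and fix $c<5/4$. For $\rho=L_1^+$, no deterministic algorithm finds a $(1-\epsilon)$-approximation in time $2^{O(\log^c(1/\epsilon))}\cdot|\mathcal I|^{O(1)}$. This holds even when $\lambda=1$ and all $p_i$ and $x_i$ lie in $[0.49,0.51]$.*

The proofs are in Appendices A.4 and A.5. Both choose the values to cancel the first-order part of the penalty. What remains is close to a quadratic form in the errors of the moments of the biases $2p_i-1$.

This form is indefinite, so a moment error can be profitable. It is positive on errors in the low odd moments. For Theorem 2 we choose the biases so that those errors dominate for *every* set of the relevant size. Each of these moments then checks its own system of equations.

## 4 Discussion

The family $\mathcal F$ depends only on $x$, $p$, $\gamma$ and $\epsilon$. A committee that is unsure of its target or its penalty can compute one list containing a near-optimal batch for every $M$, every $\lambda$ and every $\gamma$-tame loss. The constants are large, however, and we make no claim about practical speed.

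Under ETH, the best exponent of $\log(1/\epsilon)$ in Theorem 1 lies between $5/4$ and $2$. Its exact value remains open.

## A Proofs

### A.1 Proof of Proposition 1

Let $N=N_{S^*}$. Deleting $i\in S^*$ lowers $V$ by $\mathbb E[Z_i\rho'(N)]$, so optimality gives $p_ix_i\ge\lambda\mathbb E[Z_i\rho'(N)]$. Summing over $i$ gives $R(S^*)\ge\lambda\mathbb E[N\rho'(N)]$. Since $\rho$ is convex and vanishes up to $M$, we have $\rho(k)\le(k-M)\rho'(k)$ for all $k$. Hence
$$U(S^*)\ge\lambda\,\mathbb E[N\rho'(N)-\rho(N)]\ge\lambda M\,\mathbb E\rho'(N).\qquad\square$$

### A.2 Proof of Proposition 2

We use three lemmas. They choose the tilt, describe the root lists, and compare distributions with similar moments.

**Lemma 1** (Tilt). *If $|A|>M$, there are a tilt $r$ tried by Algorithm 1 and an integer $k_0>M$ such that $Q_A(k_0)\ge\frac13\max_kQ_A(k)$, and either $r=1$ or $k_0=M+1$.*

*Proof.* If $P_A$ has a mode above $M$, take it as $k_0$, with $r=1$.

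Otherwise, recall that $P_A$ is log-concave by Newton's inequalities, and that its support is an interval containing $|A|$. Thus $P_A(M)\ge P_A(M+1)>0$. Let $r^*=P_A(M)/P_A(M+1)$. The log-concave sequence $P_A(k)(r^*)^k$ has equal values at $M$ and $M+1$, so it is largest there. Moreover,
$$(M+1)P_A(M+1)=\sum_{i\in A}p_iP_{A\setminus i}(M)\ge p_{\min}\sum_{i\in A}(1-p_i)P_{A\setminus i}(M)=p_{\min}(|A|-M)P_A(M).$$
So $1\le r^*\le n/p_{\min}$, and some tilt satisfies $r\le r^*<(1+1/n)r$. The claim follows because $(r/r^*)^k\in[1/e,1]$ for $0\le k\le n$. $\square$

**Lemma 2** (Trimming). *Fix $r,d,\theta$. For every $A$, the root list contains a set $B$ with $|B|=|A|$, $h(B)=h(A)$, $R(B)\ge R(A)$, and*
$$|g(B)/g(A)-1|\le\theta,\qquad|\sigma_l^c(B)-\sigma_l^c(A)|\le\theta(1+y(A))\quad(c\in\{0,1\},\ l\le d).$$

*Proof.* Consider a node of height $t$ with $m$ leaves. We claim that each subset of these leaves has a representative in the node's list such that:

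- the size and $h$ are unchanged, and the reward is no smaller;
- $g$ changes by a factor of at most $(1+\theta/(2n))^{m-1}$;
- each $\sigma_l^c(S)+|S|/n$ changes by a factor of at most $(1+\theta/(2L))^t$.

This is clear at a leaf. At an internal node, unite the representatives from the two children, and pass to the retained set with the same signature. The claim is preserved because $g$ is multiplicative and $\sigma_l^c(S)+|S|/n$ is additive and nonnegative.

At the root both factors are at most $e^{\theta/2}\le1+\theta$. Finally, $\sigma_l^c(A)+|A|/n\le y(A)+1$. $\square$

Let $\Phi_S(z)=\sum_kQ_S(k)z^k$.

**Lemma 3** (Moment matching). *Suppose $h(A)=h(B)$ and $|\sigma_l^c(A)-\sigma_l^c(B)|\le\delta\le1/2$ for both classes and all $l\le d$. Let $y=y(A)$, $|z|=1$, $\tau=|z-1|$ and $\Delta=|\Phi_A(z)-\Phi_B(z)|$. Then*

*(a) $\Delta\le2e^{-(y-1)\tau^2/4}$;*

*(b) $\Delta\le2d\delta+4(y+1)(\tau/2)^d$, provided $\tau\le1$;*

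*(c) $\Delta\le4e^{4(y+1)}(2^dd\delta+2^{-d})$.*

*Proof.* Note that $|y(B)-y|\le1$. Let $\Psi_S^c(w)=\prod(1+y_iw)$, the product being over the items of class $c$ in $S$. Then
$$\Phi_S(z)=z^{h(S)}\,\Psi_S^0(z-1)\,\Psi_S^1(\bar z-1).$$
For $w\in\{z-1,\bar z-1\}$ we have $|1+y_iw|^2=1-y_i(1-y_i)\tau^2\le e^{-y_i\tau^2/2}$. This proves (a), and shows that every factor has modulus at most $1$.

For (b), expand each $\log(1+y_iw)$ in powers of $w$. The terms of degree at most $d$ differ between $A$ and $B$ by at most $2d\delta$ in total. The remaining terms contribute at most $2y_i(\tau/2)^d$ for each item. Now use $|e^u-e^v|\le|u-v|$ for $u,v$ with nonpositive real parts.

For (c), fix a class, and let $e_l(S)$ be the coefficient of $w^l$ in $\Psi_S^c$. For $l\le d$ it is also the coefficient of $w^l$ in $e^{T_S(w)}$, where
$$T_S(w)=\sum_{j\le d}(-1)^{j-1}\sigma_j^c(S)w^j/j.$$
On $|w|=1$ we have $|T_A|,|T_B|\le2(y+1)$ and $|T_A-T_B|\le d\delta$. Cauchy's estimate gives $|e_l(A)-e_l(B)|\le d\delta e^{2(y+1)}$ for $l\le d$. For $S\in\{A,B\}$ we also have
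$$\sum_{l>d}2^le_l(S)\le2^{-d}\Psi_S^c(4)\le2^{-d}e^{4(y+1)}.$$
Thus $|\Psi_A^c-\Psi_B^c|\le2e^{4(y+1)}(2^dd\delta+2^{-d})$ on $|w|\le2$. Adding the errors of the two classes proves (c). $\square$

We now prove the proposition. If $|A|\le M$, any set $B$ given by Lemma 2 has $V(B)=V(A)=0$.

Otherwise take $r,k_0$ from Lemma 1. Put $y=y(A)$, $h=h(A)$ and $\Lambda=\max(y,1/\epsilon)$. By Step 1, $\Lambda$ exceeds any required constant depending on $\gamma$. Take $B$ from Lemma 2, in setting (I) if $y\le1/\epsilon$ and in setting (II) otherwise. Then $R(B)\ge R(A)$. In both settings $\theta\le\Lambda^{-b}$, and Lemma 3 applies with $\delta=2\Lambda\theta$.

**The tilted laws are close.** We show that $\Delta\le\Lambda^{-b}$ on the whole unit circle.

In setting (I), $d=O(\log\Lambda)$ and $2^{-d}\le\Lambda^{-35b}$. If $y\le8b\ln\Lambda$, part (c) gives $\Delta=O(d\Lambda^{1-3b})$. Otherwise, part (a) gives $O(\Lambda^{-2b})$ for $\tau>1$, and part (b) gives $O(d\Lambda^{1-35b})$ for $\tau\le1$.

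In setting (II), $\Lambda=y\le n$, so $\delta\le2\Lambda^{-b-1}$. Part (a) gives $O(e^{-\Lambda^{1/3}/4})$ for $\tau>\Lambda^{-1/3}$, and part (b) gives $O(\Lambda^{-b-1})$ for the other $\tau$.

Fourier inversion now yields $|Q_A(k)-Q_B(k)|\le\Lambda^{-b}$ for every $k$.

**A weighted error bound.** Let $S\in\{A,B\}$. Under $Q_S$, the distance from $h$ is at most a sum of independent $\mathrm{Ber}(y_i)$ variables. By Markov's inequality,
$$Q_S(k)\le2^{-|k-h|}\prod_{i\in S}(1+y_i)\le e^{\Lambda+1}2^{-|k-h|}.$$
Outside $J=\{k:|k-h|\le4\Lambda\}$, this is at most $3\cdot2^{-|k-h|/2}$. It follows that $\max_kQ_A(k)\ge1/(10\Lambda)$. Hence $Q_A(k_0)\ge1/(30\Lambda)$, and so $k_0\in J$. Summing separately inside and outside $J$,
$$\sum_k\Big|\frac{g(B)}{g(A)}Q_B(k)-Q_A(k)\Big|(1+|k-k_0|)^{\gamma+1}\le O(\Lambda^{\gamma+2-b})+2^{-\Lambda}\le\epsilon\,Q_A(k_0).\tag{2}$$
The last step uses $b=\gamma+5$ and $\epsilon\ge1/\Lambda$.

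**Undoing the tilt.** For every $k\geq 0$,
$$|\rho(k)-\rho(k_0-1)|\,r^{-k}\le(1+|k-k_0|)^{\gamma+1}\rho'(k_0)\,r^{-k_0}.\tag{3}$$
For $k\ge k_0$, this follows from tameness and $r\ge1$. For $k<k_0$, either $k_0=M+1$ and the left side is zero, or $r=1$ and each increment involved is at most $\rho'(k_0)$.

Both $P_A$ and $P_B$ have total mass one, so
$$V(B)-V(A)=\sum_k\big(\rho(k)-\rho(k_0-1)\big)\big(P_B(k)-P_A(k)\big).$$
By (1), (3) and (2), its absolute value is at most
$$\epsilon\,\rho'(k_0)\,g(A)r^{-k_0}Q_A(k_0)=\epsilon\,\rho'(k_0)P_A(k_0)\le\epsilon\,\mathbb E\rho'(N_A).\qquad\square$$

### A.3 Proofs of Theorem 1 and Corollary 1

Apply Proposition 2 to $A=S^*$, and then Proposition 1:
$$U(B)\ge U(S^*)-\epsilon\lambda\,\mathbb E\rho'(N_{S^*})\ge(1-\epsilon/M)U(S^*).$$

**Runtime.** There are $O(n\log(n/p_{\min}))$ tilts, each of polynomial bit length. For nonempty $S$ we have $g(S)\in[1,r^n]$ and $\sigma_l^c(S)+|S|/n\in[1/n,n+1]$. So the number of signatures, and the time to build the lists in exact rational arithmetic, are at most
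$$|\mathcal I|^{O(1)}\big(\log(2n)/\theta\big)^{O(d)}.$$
In setting (II) this is polynomial. In setting (I) it is $|\mathcal I|^{O(1)}2^{O(d^2)}$, because $d\log\log(2n)\le d^2+O(\log n)$. This proves the theorem.

For the corollary, use $|k-M|=2(k-M)_+-k+M$. The $L_1$ objective is therefore the $L_1^+$ objective with values $x_i+\lambda$ and penalty weight $2\lambda$, minus $\lambda M$. (This is [8, Theorem 5], with the sign of the shift corrected.) Since $\rho'\le1$ for $L_1^+$, Proposition 2 with accuracy $\epsilon/2$ loses at most $\epsilon\lambda$. $\square$

### A.4 Proof of Proposition 3

From here on $\rho=L_1^+$, $\lambda=1$ and $M=k/2$, where $k$ is a sufficiently large even integer. The *bias* of item $i$ is $s_i=2p_i-1$.

We work with real power series modulo $z^{k+1}$. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients, and it is submultiplicative. Put $\ell(s)=\log(1+sz)$. For independent uniform signs $\xi_1,\dots,\xi_k$, let $W=\frac12\sum_j\xi_j$. Define a linear functional by
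$$\mathcal L(z^l)=\mathbb E[W_+\,\xi_1\cdots\xi_l]\qquad(0\le l\le k).$$
Then $|\mathcal L(f)|\le k\|f\|$. Signs with biases $s_i$ have density $\prod(1+s_i\xi_i)$ relative to uniform signs. By symmetry,
$$V(S)=\mathcal L\Big(\prod_{i\in S}(1+s_iz)\Big)\qquad\text{whenever }|S|=k.\tag{4}$$

**Lemma 4** (Odd directions). *If $f$ is an odd real polynomial of degree at most $k/2$, then $\mathcal L(f^2)\ge2^{-O(k)}\|f\|^2$.*

*Proof.* Since $W$ is an integer, Fejér's identity gives $|W|=\frac1{2\pi}\int_0^\pi\frac{1-\cos2W\varphi}{\sin^2\varphi}\,d\varphi$. Also $W_+=(|W|+W)/2$. So for even $l\ge2$,
$$\mathcal L(z^l)=-\frac1{4\pi}\int_0^\pi\frac{(\mathrm i\sin\varphi)^l\cos^{k-l}\varphi}{\sin^2\varphi}\,d\varphi.$$
The polynomial $f^2$ contains only such powers, and $f$ is purely imaginary on the imaginary axis. Therefore
$$\mathcal L(f^2)=\frac1{4\pi}\int_0^\pi|f(\mathrm i\tan\varphi)|^2\frac{\cos^k\varphi}{\sin^2\varphi}\,d\varphi\ge\frac{2^{-k/2}}{4\pi}\int_0^1|f(\mathrm it)|^2\,dt.$$
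The orthonormal Legendre polynomials on $[0,1]$ of degree at most $k$ have coefficient norm $2^{O(k)}$. Expanding $f(\mathrm it)$ in them shows that the last integral is at least $2^{-O(k)}\|f\|^2$. $\square$

**Lemma 5** (Deficit). *Suppose we are given rational item biases $s_i$ and reference biases $\bar s_1,\dots,\bar s_k$, all of absolute value at most $\zeta\le k^{-4}$. In polynomial time one can compute values $x_i=\frac12+O(1/k)$ and a number $U_0\in(0,k]$ with the following properties.*

*(a) If $|S|\ne k$, then $U_0-U(S)\ge1/(10k)$.*

*(b) If $|S|=k$ and $H=\sum_{i\in S}\ell(s_i)-\sum_j\ell(\bar s_j)$, then*
$$U_0-U(S)=\tfrac12\mathcal L(H^2)+O(k^2\zeta)\|H\|^2.$$

We call $U_0-U(S)$ the *deficit* of $S$.

*Proof.* Let $H_0=\sum_j\ell(\bar s_j)$, $G=e^{H_0}$ and $\alpha=\frac14+\frac1{8(k+1)}$. Define
$$p_ix_i=\alpha+\mathcal L(G\,\ell(s_i)),\qquad U_0=\alpha k+\mathcal L(GH_0)-\mathcal L(G).$$
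Then $p_ix_i=\alpha+O(k\zeta)$. For $|S|=k$, equation (4) gives
$$U_0-U(S)=\mathcal L\big(G(e^H-1-H)\big).$$
Both $\|G-1\|$ and $\|H\|$ are $O(k\zeta)$, which proves (b).

For (a), let $v(m)=\mathbb E(\mathrm{Bin}(m,\frac12)-M)_+$. Its increments
$$v(m+1)-v(m)=\tfrac12\,\mathbb P(\mathrm{Bin}(m,\tfrac12)\ge M)$$
are nondecreasing. The increment is $\frac14$ at $m=k-1$, and at least $\frac14+\frac1{4(k+1)}$ at $m=k$. Thus
$$\alpha m-v(m)\le\alpha k-v(k)-\frac{|m-k|}{8(k+1)}.$$
Coupling with fair coins gives $U(S)=\alpha m-v(m)+O(mk\zeta)$ when $|S|=m$. Also $U_0=\alpha k-v(k)+O(k^2\zeta)$, which lies in $(0,k]$ since $v(k)\le\sqrt k$. Part (a) follows because $m\le(k+1)|m-k|$ for $m\ne k$. $\square$

To prove the proposition, take a SUBSETSUM instance $t_1,\dots,t_m$ with target $T>0$. Choose a large even $k\ge m$ with $k=O(m)$, append $k$ zeros, and put $b_i=kt_i-T$. The instance is solvable exactly when some $k$ of the $b_i$ sum to zero.

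Let $\beta=\max_i|b_i|$ and $X=2^{Ck}\beta^3$, for a large constant $C$. Apply Lemma 5 with $s_i=b_i/X$, zero reference biases, and $\zeta=\beta/X$. A set of size $k$ has deficit
$$X^{-2}\Big[\tfrac12\mathcal L(z^2)\Big(\sum_{i\in S}b_i\Big)^2+O(k^42^{-Ck})\Big].$$
By Lemma 4, $\mathcal L(z^2)\ge2^{-O(k)}$. Hence, if a zero-sum set of size $k$ exists, every optimal set is one. $\square$

### A.5 Proof of Theorem 2

By the sparsification lemma [7], ETH implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. Given such a formula with $m$ large, let $D$ be the least positive integer for which $K=2D^2$ satisfies $KD\ge12\lceil m/K\rceil$. Then $m=\Theta(K^{5/2})$. Put $k=4K$.

In this section, $u\lesssim v$ means $u\le2^{O(K\log^2K)}v$, and $u\asymp v$ means $u\lesssim v\lesssim u$.

For a set $\mathcal N$ of $k$ distinct integers, the *order* of $w\in\mathbb Z^{\mathcal N}$ is the least $e\ge0$ with $\sum_{a\in\mathcal N}w_aa^e\ne0$. The zero vector has infinite order. Every other vector has order below $k$, by the Vandermonde determinant.

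**Lemma 6** (Moment gap). *In time $2^{o(m)}$ one can construct a set $\mathcal N$ of $k$ positive integers, each at most $2^{O(\log^2K)}$, and sets $T_a\subset\mathbb Z^D$ for $a\in\mathcal N$, whose entries have absolute value $\lesssim1$, with the following property. A selection of one $w_a\in T_a$ for each $a$ defines $D$ coordinate vectors $w^{(1)},\dots,w^{(D)}\in\mathbb Z^{\mathcal N}$, and:*

*(a) if the formula is satisfiable, some selection gives all of them order at least $3K$;*

*(b) otherwise, every selection gives one of them order below $2K$.*

*Proof.* **Rows and columns.** Divide the clauses among $K$ rows, with at most $\lceil m/K\rceil$ in each. For each variable, join the rows in which it occurs by a path. The resulting multigraph has degree at most $6\lceil m/K\rceil$. Greedily color its edges properly with colors $(j',i)\in[K]\times[D]$.

Consider bit arrays indexed by $[K]\times[K]\times[D]$, the first two indices being row and column. An edge of color $(j',i)$ between rows $j_1,j_2$ owns the cells $(j_1,j',i)$ and $(j_2,j',i)$. No cell has two owners.

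Call a row *valid* if its clauses have a satisfying assignment in which each owned cell of that row equals the variable of its owner. Call a column *valid* if, for every edge whose cells lie in it, those two cells agree. The formula is satisfiable exactly when some array has all rows and columns valid.

**Primes.** We need an integer $Y\ge2K$ with $\log Y=O(\log^2K)$ such that each $Y+t$, $|t|<K$, has a prime factor $\pi_t>2K$. We use Rankin's method [9, Section 7.1]. With $\kappa=1-1/\ln(2K)$, the number of integers up to $Y_0$ with no prime factor above $2K$ is at most
$$Y_0^\kappa\prod_{\pi\le2K\text{ prime}}(1-\pi^{-\kappa})^{-1}\le Y_0^\kappa K^{O(1)}.$$
Here we used $\pi^{-\kappa}\le\min(e/\pi,2^{-1/2})$. For a suitable $Y_0=2^{O(\log^2K)}$, this count is below $Y_0/(10K)$. So some block of $2K$ consecutive integers below $Y_0$ contains none of them, and a search finds $Y$. The primes $\pi_t$ are distinct, since they exceed $2K$.

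**Interpolation.** Let $\mathcal N=[2K]\cup(Y+[2K])$. For $a\in\mathcal N$, define
$$\omega_a=\frac{(2K-1)!\,\prod_{|t|<2K}(Y+t)}{\prod_{a'\in\mathcal N\setminus\{a\}}(a-a')}.$$
The product of the differences within the block of $a$ divides the factorial. The other differences are, up to sign, distinct factors $Y+t$. So $\omega_a$ is a nonzero integer, and $|\omega_a|\lesssim1$.

Recall that $\sum_af(a)/\prod_{a'\ne a}(a-a')$ is the coefficient of degree $k-1$ in the interpolant of $f$ on $\mathcal N$. It follows that, for $v\in\mathbb Z^{\mathcal N}$ and $e\le k$,
$$(\omega_av_a)_a\text{ has order at least }e\iff\text{the interpolant of }v\text{ has degree below }k-e.\tag{5}$$

Now let $P$ have degree below $2K$ and take integer values on $\mathcal N$. Interpolation on $[2K]$ shows that $(2K-1)!\,P$ has integer coefficients. The prime $\pi_{j'-j}$ divides $Y+j'-j$ and does not divide $(2K-1)!$. Hence
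$$P(j)\equiv P(Y+j')\pmod{\pi_{j'-j}}\qquad(j,j'\in[K]).\tag{6}$$

**The sets.** Let $T_a$ consist of the vectors $\omega_av$ with $v\in\mathbb Z^D$ and $\|v\|_\infty\le(2Y)^{2K}$, subject to two rules.

- If $a=j\in[K]$, the residues $(v_i\bmod\pi_{j'-j})_{j'\in[K],i\in[D]}$ must be bits forming a valid row $j$.
- If $a=Y+j'$ with $j'\in[K]$, the residues $(v_i\bmod\pi_{j'-j})_{j\in[K],i\in[D]}$ must be bits forming a valid column $j'$.

Brute force constructs these sets in time $2^{O(DK\log^2K)}=2^{o(m)}$.

If a selection has all orders at least $2K$, then by (5) and (6) its rows and columns describe the same array. This proves (b).

Conversely, take a valid array. By the Chinese remainder theorem, encode each row $j$ by integers $v_{j,1},\dots,v_{j,D}\in[0,(2Y)^K)$. Let $P_i$ be the polynomial of degree below $K$ with $P_i(j)=v_{j,i}$ for $j\in[K]$. It is integral at $K$ consecutive integers, and hence at all integers. Lagrange's formula bounds it by $(2Y)^{2K}$ on $\mathcal N$. By (6), the vectors $w_a=\omega_a(P_i(a))_{i\le D}$ form a selection. By (5), all its orders are at least $3K$. $\square$

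**The recruitment instance.** Let $X=2^{K\lceil\log_2K\rceil^3}$. For large $K$, this exceeds every factor hidden by $\lesssim$. Put $E_i=5K+2Di$ for $i\in[D]$, so that $5K<E_i\le6K$. The reference biases are
$$\bar s_a=\frac1{X-a}\qquad(a\in\mathcal N).$$
For each $a$ and each $w\in T_a$, create an item in *cluster* $a$ with bias $\bar s_a+t_a(w)$, where
$$t_a(w)=\sum_{i=1}^DX^{-E_i}\,w_i\,(X-a)^{2i-1}.$$
We have $|t_a(w)|\lesssim X^{-5K}$. Assign values by Lemma 5, with $\zeta=2/X$. The instance has length $2^{o(m)}$, and all its probabilities and values lie in $[0.49,0.51]$.

**An estimate for power sums.** Let $w\in\mathbb Z^{\mathcal N}$ have finite order $e$ and satisfy $\|w\|_\infty\lesssim1$. For an integer $\nu$ with $|\nu|\le k$, the binomial series gives
$$F_w(\nu):=\sum_aw_a(X-a)^\nu=\sum_{j\ge e}(-1)^j\binom\nu jX^{\nu-j}\sum_aw_aa^j.$$
If $0\le\nu<e$, every term vanishes. Otherwise, the first term is a nonzero integer of size $\lesssim1$ times $X^{\nu-e}$. Since $|\binom\nu j|\le2^{k+j}$, $e<k$ and $a\le2^{O(\log^2K)}$, a geometric series bounds the remaining terms by $\lesssim X^{\nu-e-1}$. Therefore
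$$F_w(\nu)=0\ \text{ if }0\le\nu<e,\qquad|F_w(\nu)|\asymp X^{\nu-e}\ \text{ otherwise.}\tag{7}$$

Suppose that $S$ takes exactly one item from each cluster, and so corresponds to a selection. We have
$$\ell(\bar s+t)-\ell(\bar s)=\frac{tz}{1+\bar sz}+O(t^2)$$
in norm. So the series $H$ of Lemma 5 satisfies
$$\Big\|H-\sum_{i=1}^DH_i\Big\|\lesssim X^{-10K},\qquad H_i=X^{-E_i}\sum_{l=1}^k(-1)^{l-1}F_{w^{(i)}}(2i-l)\,z^l.\tag{8}$$

**Satisfiable formulas.** Use the selection from Lemma 6(a). By (7), the terms of $H_i$ with $l\le2i$ vanish, and $\|H_i\|\lesssim X^{-5K-1-3K}$. Thus $\|H\|\lesssim X^{-8K-1}$, and this set has deficit
$$U_0-U(S)\lesssim X^{-16K-2}.\tag{9}$$

**Unsatisfiable formulas.** We claim that every set has deficit
$$U_0-U(S)\gtrsim X^{-16K}.\tag{10}$$
By Lemma 5(a), we may assume $|S|=k$. It suffices to find an odd polynomial $f$, of degree at most $2D+1\le k/2$, with
$$\|f\|\gtrsim X^{-8K}\qquad\text{and}\qquad\|H-f\|\lesssim\|f\|/X.\tag{11}$$
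Indeed, Lemma 5(b) then shows that the deficit differs from $\frac12\mathcal L(f^2)$ by $\lesssim\|f\|^2/X$, while Lemma 4 gives $\mathcal L(f^2)\gtrsim\|f\|^2$.

*Case 1: $S$ does not take exactly one item from each cluster.* Let $u_a$ be the number of items taken from cluster $a$, minus one. Then $u\ne0$ has some order $e<4K$. Up to an error of norm $\lesssim X^{-5K}$, the series $H$ equals
$$\sum_au_a\ell(\bar s_a)=\sum_{l=1}^k\frac{(-1)^{l-1}}lF_u(-l)z^l.$$
Take $f=F_u(-1)z$. By (7), $\|f\|\asymp X^{-1-e}\ge X^{-4K}$, and the other terms have norm $\lesssim X^{-2-e}$. So (11) holds.

*Case 2: $S$ corresponds to a selection.* For each nonzero $w^{(i)}$, of order $e_i$, we choose one monomial $f_i$ of $H_i$ as follows.

- If $e_i<2i$, take the term in $z$. By (7), $\|f_i\|\asymp X^{-E_i+2i-1-e_i}$.
- If $e_i\ge2i$, take the term in $z^{2i+1}$. By (7), all earlier terms vanish and $\|f_i\|\asymp X^{-E_i-1-e_i}$.

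In both cases (7) gives $\|H_i-f_i\|\lesssim\|f_i\|/X$. Let $f=\sum_if_i$, which is odd.

These monomials cannot cancel. Those of the second kind have distinct degrees, all at least $3$. Those of the first kind have distinct integer exponents of $X$, because these exponents lie in the disjoint intervals $[-E_i,-E_i+2D-1]$. The largest of them therefore dominates the sum of the others. Hence $\|f\|\asymp\max_i\|f_i\|$.

By Lemma 6(b), some $e_i$ is below $2K$. Since $E_i\le6K$, that index has $\|f_i\|\gtrsim X^{-8K}$. Together with (8), this proves (11), and hence (10).

**Deciding the formula.** Run the supposed algorithm with $\epsilon=X^{-16K-1}$, and evaluate its output exactly. If the formula is satisfiable, (9) shows that the output has value at least
$$(1-\epsilon)(U_0-\epsilon)\ge U_0-2k\epsilon.$$
If it is unsatisfiable, (10) shows that every set has value below $U_0-2k\epsilon$. So the algorithm decides the formula.

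Finally, $\log(1/\epsilon)=O(K^2\log^3K)$. For $c<5/4$ this gives $\log^c(1/\epsilon)=o(K^{5/2})=o(m)$. The total time is $2^{o(m)}$, contradicting ETH. $\square$
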